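# Truncation Bias of Contrastive Beam Search via a Single Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive beam search approximates a reward-tilted language model by scoring $K$ tokens at a time and ignoring later rewards. Tan et al. (2026) bound the resulting bias in total variation, per step and per trajectory, for bounded and for balanced rewards. Their proof estimates a future correction at each scoring point and then accumulates the errors with a Markov chain perturbation bound. We give a shorter, self-contained proof that needs neither step. The target differs from the truncated sampler by a single factor, the product of the sampler's own normalizers, so one inequality on whole completions yields all four bounds. The same argument halves the constants inside the per-step bounds and removes a factor $T/K$ from the trajectory bounds, where $T$ is the response length. A two-symbol example shows that the resulting inequality is optimal.

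## 1 Introduction

A language model can be steered at test time by comparing its predictions under two contexts, one suggesting good reasoning and one suggesting poor reasoning. Tan et al. (2026) use the log-ratio of these predictions as a reward and aim to sample from the corresponding Gibbs distribution. Exact sampling involves a sum over all continuations, so they score one chunk at a time and discard the future. Their main theorem bounds the bias of this truncation.

Their proof works one decision at a time. It expresses each conditional of the target through a future correction, bounds that correction, converts the bound to total variation, and adds the errors along the trajectory. However, both distributions are easier to write down on complete responses than through their conditionals. So we ask: *what happens if the complete responses are compared first?*

On complete responses the two distributions have the same numerator, and therefore

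$$
\text{target}\;\propto\;\text{truncated sampler}\times\text{product of chunk normalizers}.
$$

This identity is familiar from importance sampling for language models (Lew et al., 2023; Gareev et al., 2024). Here it reduces the theorem to bounding the normalizer of one token. The trajectory bound follows directly. So does the per-step bound, because an event about the next chunk is also an event about the completion.

**Contributions.**

- We prove the full truncation-bias theorem (Theorem 1) from one inequality (Theorem 2). The proof uses only convexity of the exponential, the AM–GM inequality and $\tanh s\le s$ for $s\ge0$.
- The resulting trajectory bounds are linear in $T$, where the original ones are quadratic.
- We show that the inequality is attained (Proposition 1), which determines the worst-case bias for every chunk size.

## 2 Background

### 2.1 The Target and the Truncated Sampler

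Fix a question $q$, a finite vocabulary $\mathcal V$, a parameter $\alpha>0$, a response length $T$, and a chunk size $K$ dividing $T$. We omit $q$ from the notation. Given contexts $c^+$ and $c^-$, the reward of a token $v$ after a prefix $h$ is

$$
r(v\mid h)=\log\pi_\theta(v\mid h,c^+)-\log\pi_\theta(v\mid h,c^-).
$$

Define the weight of a string $b=v_1\cdots v_k$, and the total weight of all strings of length $k$, by

$$
w(b\mid h)=\prod_{i=1}^{k}\pi_\theta(v_i\mid hv_{<i})\,e^{r(v_i\mid hv_{<i})/\alpha},
\qquad
Z_k(h)=\sum_{b\in\mathcal V^k}w(b\mid h).
$$

Weights multiply under concatenation: $w(bb'\mid h)=w(b\mid h)\,w(b'\mid hb)$.

Let $h$ be a prefix of length $t\in\{0,K,\dots,T-K\}$. We call these values of $t$ *scoring points*. There are two distributions on the completions $y\in\mathcal V^{T-t}$.

- The **target** is $P_h(y)\propto w(y\mid h)$. It is the Gibbs distribution $\pi_{\rm target}$ conditioned on $h$.
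- The **truncated sampler** draws a chunk $b\in\mathcal V^K$ with probability $w(b\mid h)/Z_K(h)$, appends it to the prefix, and repeats. We write $Q_h$ for the law of its completion. The case $K=1$ is *naive per-token sampling*.

In the terminology of Tan et al., the future correction of a chunk $b$ is $\zeta_t=Z_{T-t-K}(hb)$, and the chunk distribution above is their $\tilde\pi_{\rm trunc}$, obtained by replacing $\zeta_t$ with $1$.

Write $\|P-Q\|_{\rm TV}=\max_A\,(P(A)-Q(A))$. The *per-step error* $\varepsilon_{\rm step}(h)$ is the distance between the laws of the first chunk under $P_h$ and $Q_h$. The *trajectory error* is $\varepsilon_{\rm traj}=\|P_\varnothing-Q_\varnothing\|_{\rm TV}$, where $\varnothing$ is the empty prefix.

### 2.2 The Truncation-Bias Theorem

Assume throughout that $|r(v\mid h)|\le r_{\max}$ for all $v$ and $h$, and put $\rho=r_{\max}/\alpha$. We take $\rho>0$, since otherwise $P_h=Q_h$. The contexts are *balanced* if $\mathbb E_{v\sim\pi_\theta(\cdot\mid h)}\,r(v\mid h)=0$ at every prefix $h$. By the definition of $r$, this mean equals

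$$
D_{\rm KL}\big(\pi_\theta(\cdot\mid h)\,\|\,\pi_\theta(\cdot\mid h,c^-)\big)-D_{\rm KL}\big(\pi_\theta(\cdot\mid h)\,\|\,\pi_\theta(\cdot\mid h,c^+)\big),
$$

so balance is equivalent to equality of the two divergences.

**Theorem 1 (Truncation Bias; Tan et al., 2026).** *Let $h$ be a prefix at a scoring point $t$. Then*

$$
\varepsilon_{\rm step}(h)\le\tanh\big((T-t-K)\rho\big),
\qquad
\varepsilon_{\rm traj}\le\rho\,\frac{T(T-K)}{2K}.
$$

*For naive per-token sampling the trajectory bound is $\rho\,T(T-1)/2$, roughly $K$ times as large. If the contexts are balanced, then*

$$
\varepsilon_{\rm step}(h)\le\tanh\frac{(T-t-K)\rho^2}{4},
\qquad
\varepsilon_{\rm traj}\le\frac{\rho^2}{4}\cdot\frac{T(T-K)}{2K}.
$$

*Both per-step bounds decrease to zero as $t$ reaches $T-K$.*

Our conventions are those of the original proof. The chunk at scoring point $t$ occupies positions $t+1,\dots,t+K$, and the error measured is that of the truncated distribution. Neither proof analyzes the further effect of pruning a finite population of beams.

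## 3 Method

The argument has two parts: an identity relating the two distributions on whole completions (Section 3.1), and a single bound that contains every case of Theorem 1 (Section 3.2).

### 3.1 Comparing Whole Completions

Split a completion of $h$ into chunks, $y=b_1\cdots b_m$, and put $h_0=h$ and $h_j=hb_1\cdots b_j$. Multiplying the probabilities of the successive chunks gives

$$
Q_h(y)=\prod_{j=1}^{m}\frac{w(b_j\mid h_{j-1})}{Z_K(h_{j-1})}=\frac{w(y\mid h)}{Z_K(h)\,F(y)},
\qquad
F(y)=\prod_{j=1}^{m-1}Z_K(h_j).
$$

Since $P_h(y)\propto w(y\mid h)$, there is a constant $C>0$, independent of $y$, such that

$$
P_h(y)=C\,F(y)\,Q_h(y).\tag{1}
$$

The first normalizer $Z_K(h)$ is absorbed into $C$. The others cover $(m-1)K=T-t-K$ tokens, which is the horizon in Theorem 1.

### 3.2 One Bound for Steps and Trajectories

By (1), the distance between $P_h$ and $Q_h$ is controlled by how much $F$ can vary.

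**Theorem 2 (Bias of Whole Completions).** *Let $h$ be a prefix at a scoring point $t$, and let $n=T-t-K$. Then*

$$
\|P_h-Q_h\|_{\rm TV}\le\tanh\frac{n\delta}{4}\tag{2}
$$

*holds with $\delta=2\rho$. If the contexts are balanced, it holds with $\delta=\log\cosh\rho\le\rho^2/2$.*

Appendix A proves this and deduces Theorem 1. Restricting (2) to the first chunk gives the per-step bounds, and taking $h=\varnothing$ gives the trajectory bounds:

| Error | Theorem 1 | From Theorem 2 |
|---|---|---|
| Per-step | $\tanh(n\rho)$ | $\tanh(n\rho/2)$ |
| Per-step, balanced | $\tanh(n\rho^2/4)$ | $\tanh(n\rho^2/8)$ |
| Trajectory | $\frac TK\cdot\rho\,(T-K)/2$ | $\rho\,(T-K)/2$ |
| Trajectory, balanced | $\frac TK\cdot\rho^2(T-K)/8$ | $\rho^2(T-K)/8$ |

## 4 Analysis

**Comparison with the original proof.** The proof of Tan et al. has four ingredients.

1. *The decomposition of the target's conditionals through the future correction* (their Proposition 1). We never compute a next-chunk probability of the target, so this is not needed.
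2. *A Markov chain perturbation bound*, quoted from the literature and followed by a sum over scoring points. This is not needed either, and it is where the factor $T/K$ was lost.
3. *A reweighting lemma* (their Lemma 1), proved by differentiating an auxiliary function in two regimes. We replace it with a difference of squares, which also gives a better constant.
4. *Two estimates of the future correction*, the second using martingale differences, Hoeffding's lemma and Jensen's inequality. We keep only the one-token inequality underlying these estimates. The balanced case then differs from the general one in the choice of two numbers.

**Optimality.** The next result is not needed for Theorem 1. It shows that the shorter route loses nothing.

**Proposition 1 (Tightness).** *Fix $T$, $K$, $\alpha$, $r_{\max}$ and a scoring point $t$. In each case of Theorem 2, there is a model on $\mathcal V=\{0,1\}$ satisfying the hypotheses for which*

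$$
\varepsilon_{\rm step}(h)=\|P_h-Q_h\|_{\rm TV}=\tanh(n\delta/4)
$$

*at every prefix $h$ of length $t$.*

**Effect of the chunk size.** By Theorem 2 and Proposition 1, the worst-case trajectory error is exactly $\tanh((T-K)\delta/4)$. Since $\tanh$ is concave on $[0,\infty)$, moving from single tokens to chunks of size $K<T$ divides this quantity by at most $(T-1)/(T-K)$. For $T=3072$ and $K=32$, the values used by Tan et al., that ratio is about $1.01$. The roughly $K$-fold reduction in Theorem 1 is thus a correct comparison of its two upper bounds, but it does not carry over to the worst-case errors. Chunking may still help much more on a particular model.

## 5 Related Work

**Local and Global Normalization.** Identity (1) is the chunked form of the importance weight used to correct locally normalized decoding by sequential Monte Carlo (Lew et al., 2023; Loula et al., 2025). Kurennoy et al. (2026, Lemma 1) state it for products of policies, and their Example 1 has the same two-branch shape as our tightness example. The closest earlier argument is that of Gareev et al. (2024, Theorem 2). They use local normalizers to bound the KL divergences between local and global top-$k$ or nucleus decoding by a quantity linear in the length. Our contribution is to show that this viewpoint gives all of Theorem 1 at once, with optimal constants. The only earlier proof of that theorem we know is the one by Tan et al.

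**Total Variation under Bounded Reweighting.** If $\log(P/Q)$ ranges over an interval of length $D$, then $\|P-Q\|_{\rm TV}\le\tanh(D/4)$. This is a known comparison with Hilbert's projective metric (Reeb et al., 2011, Proposition 7; Cohen and Fausti, 2023, Theorem 5.1), and we claim no novelty for it. Step 3 of our proof derives it from the odds ratio of a single event. The expression that appears there is Yule's (1912) coefficient of colligation. The chord bound on the exponential in Step 1 is the classical device of Hoeffding (1963), whose lemma Tan et al. use for the same purpose.

## 6 Conclusion and Future Work

The truncation-bias theorem follows from one comparison of whole completions, whose likelihood ratio is proportional to a product of chunk normalizers. This removes the future correction and the accumulation of errors from the proof, and it gives the exact worst-case bias. Better bounds therefore require further assumptions, for example that the influence of early tokens on later normalizers decays. The effect of pruning a finite beam population is a separate question that we have not addressed.

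## References

S. N. Cohen and E. Fausti. Hyperbolic contractivity and the Hilbert metric on probability measures. arXiv:2309.02413, 2023.

D. Gareev, T. Hofmann, E. Krishnasamy, and T. Pimentel. Local and global decoding in text generation. arXiv:2410.10810, 2024.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

A. Kurennoy, R. Yarullin, and F. Reid. Metropolis–Hastings dominates importance resampling for policy composition. arXiv:2610.03480, 2026.

A. K. Lew, Tan Zhi-Xuan, G. Grand, and V. K. Mansinghka. Sequential Monte Carlo steering of large language models using probabilistic programs. arXiv:2306.03081, 2023.

J. Loula et al. Syntactic and semantic control of large language models via sequential Monte Carlo. arXiv:2504.13139, 2025.

D. Reeb, M. J. Kastoryano, and M. M. Wolf. Hilbert's projective metric in quantum information theory. arXiv:1102.5170, 2011.

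S. E. Tan, X. Ji, R. Tutunov, H. Bou-Ammar, and M. Zimmer. Beam search as test-time self-distillation via counterfactual contexts. arXiv:2609.37041, 2026.

G. U. Yule. On the methods of measuring association between two attributes. *Journal of the Royal Statistical Society*, 75:579–652, 1912.

## A Proofs

**Proof of Theorem 2.** Write $P=P_h$ and $Q=Q_h$.

*Step 1: one token.* At every prefix $g$, the normalizer $Z_1(g)=\mathbb E_{v\sim\pi_\theta(\cdot\mid g)}\,e^{r(v\mid g)/\alpha}$ lies in $[\ell,u]=[e^{-\rho},e^{\rho}]$. For balanced contexts we may take $[\ell,u]=[1,\cosh\rho]$ instead, by averaging the tangent and chord bounds

$$
1+s\;\le\;e^s\;\le\;\cosh\rho+\frac{\sinh\rho}{\rho}\,s\qquad(|s|\le\rho)
$$

over $s=r(v\mid g)/\alpha$, which has mean zero. In either case $u/\ell=e^\delta$. Also, $\log\cosh\rho=\int_0^\rho\tanh s\,ds\le\rho^2/2$.

*Step 2: one completion.* Summing out the tokens of a chunk from last to first gives $\ell^K\le Z_K(g)\le u^K$. Hence $\ell^n\le F\le u^n$, and (1) yields

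$$
C\ell^n\,Q\;\le\;P\;\le\;Cu^n\,Q.\tag{3}
$$

*Step 3: one event.* For a set $A$ of completions, put

$$
x=\sqrt{P(A)\,Q(A^c)},\qquad z=\sqrt{Q(A)\,P(A^c)},\qquad\lambda=(u/\ell)^{n/2}=e^{n\delta/2}.
$$

By (3), $x^2\le Cu^n\,Q(A)\,Q(A^c)\le\lambda^2z^2$. Thus $x\le\lambda z$, which rearranges to $x-z\le\frac{\lambda-1}{\lambda+1}(x+z)$. By AM–GM, $x+z\le\frac12\big(P(A)+Q(A^c)+Q(A)+P(A^c)\big)=1$. Therefore

$$
P(A)-Q(A)=x^2-z^2\le\frac{\lambda-1}{\lambda+1}\,(x+z)^2\le\frac{\lambda-1}{\lambda+1}=\tanh\frac{n\delta}{4}.\qquad\blacksquare
$$

**Proof of Theorem 1.** An event about the first chunk is a set of completions, so (2) gives $\varepsilon_{\rm step}(h)\le\tanh((T-t-K)\delta/4)$. Taking $h=\varnothing$ in (2) gives

$$
\varepsilon_{\rm traj}\le\frac{(T-K)\,\delta}{4}\le\frac\delta2\cdot\frac{T(T-K)}{2K}.
$$

Substituting $\delta=2\rho$, or $\delta\le\rho^2/2$ in the balanced case, yields all four bounds. The per-step bounds are zero at $t=T-K$. Naive sampling is the case $K=1$. For $K<T$, its stated bound is $K(T-1)/(T-K)$ times the bound for chunk size $K$, and this factor is approximately $K$ when $K\ll T$. $\blacksquare$

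**Remark (Unequal chunks and early stopping).** Step 2 gives $\ell^k\le Z_k\le u^k$ for every $k$. So (1) and (2) hold for chunks of arbitrary prescribed lengths, starting from any prefix, with $n$ the number of tokens after the first chunk. In particular, $K$ need not divide $T$ in Theorem 2. Responses that end early can be padded with a deterministic token of reward zero, for which $Z_1=1\in[\ell,u]$.

**Proof of Proposition 1.** Keep $\ell$, $u$ and $\lambda$ as above. At any prefix $g$ we can realize either of two rewards. Taking both context-conditioned distributions uniform gives the *zero reward*. Taking

$$
\pi_\theta(1\mid g,c^+)=\pi_\theta(0\mid g,c^-)=\frac{e^{r_{\max}}}{1+e^{r_{\max}}}
$$

gives the *signed reward*, with $r(1\mid g)=r_{\max}$ and $r(0\mid g)=-r_{\max}$.

Use the zero reward through position $t+K$. Under the base model, let the token $\xi$ at position $t+1$ equal $1$ with probability $1/(1+\lambda)$, and let the other tokens through position $t+K$ be uniform. Define the remaining $n$ positions as follows.

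- *General case.* Use the signed reward, and let the base model repeat $\xi$.
- *Balanced case.* Let the base model be uniform. Use the signed reward if $\xi=1$ and the zero reward if $\xi=0$. Both have mean zero.

At each of these positions, $Z_1=u$ if $\xi=1$ and $Z_1=\ell$ if $\xi=0$. Hence $F=u^n$ on $A=\{\xi=1\}$ and $F=\ell^n$ on $A^c$. The odds of $A$ under $Q_h$ are $1/\lambda$, so by (1) its odds under $P_h$ are $(u/\ell)^n/\lambda=\lambda$. Therefore

$$
P_h(A)-Q_h(A)=\frac{\lambda}{1+\lambda}-\frac1{1+\lambda}=\tanh\frac{n\delta}{4}.
$$

Since $A$ depends only on the first chunk, this is a lower bound on $\varepsilon_{\rm step}(h)$, and Theorem 2 gives both equalities. If the base model must have full support, let it repeat $\xi$ with probability $1-\eta$ in the general case. The bound is then approached as $\eta\to0$. $\blacksquare$
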